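\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\vrho}{\boldsymbol{\rho}}

\title{Typical $l_1$-recovery limit for concatenated random orthogonal matrices: a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a sparse vector by $l_1$-minimization when the dictionary consists of $T$ independent Haar orthogonal matrices and each block of the vector has its own density of non-zero entries. Kabashima, Vehkaper\"a and Chatterjee derived the critical condition for this problem by the replica method. We determine the threshold by a short, self-contained proof that covers every $T\ge2$ and every density profile. The proof runs one iteration at a critical profile and averages the iterates. The residuals telescope, which gives both a recovery certificate and a descent direction without any convergence analysis. The predicted condition is confirmed for all profiles when $T\ge3$, and for equal densities when $T=2$. For two unequal densities we show that the prediction is slightly too optimistic, and we correct it. We also prove that every non-uniform profile has a strictly higher threshold than a Gaussian dictionary provides.
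\end{abstract}

\section{Introduction}

A sparse vector $x^0\in\R^N$ can often be found from $y=Dx^0\in\R^M$, $M<N$, as the solution of least $l_1$-norm. For Gaussian $D$, this method changes from typical success to typical failure at a known density of non-zero entries \cite{Donoho,DT,KWT}, and many other ensembles share the same threshold \cite{KWT,BLM}. Kabashima, Vehkaper\"a and Chatterjee \cite{KVC} asked whether a union of $T=N/M$ random orthonormal bases does so too. Their replica calculation, together with that of \cite{ITW} for $T=2$, gave equations for the threshold. These reproduce the Gaussian value for equal block densities, and give a larger value when all non-zero entries lie in one block.

The closest rigorous result is due to Chen, Zhang, Ji, Dong and Liu \cite{Chen}. They prove the Gaussian threshold for uniformly random supports and a large class of matrices that includes unions of Haar bases, which settles the case of equal densities. They obtain a descent direction or an approximate certificate from a finite iteration. To reach exact recovery in their generality, they then smooth the signs, estimate the error uniformly over the null space, and thin the support. McCoy and Tropp \cite{MT} treat unequal components, but their thresholds concern programs tuned to the components, whereas here all blocks carry the same weight. We know of no earlier proof of the threshold for unequal densities.

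The purpose of this paper is to treat all profiles by one elementary argument. Building certificates from message passing goes back to \cite{BM,BLM}, where correlations between iterates are followed over time in order to show that successive iterates become close. Our observation is that this step can be omitted. The primal and dual residuals are linear in the difference of successive iterates, so their averages over $K$ steps are $O(1/K)$. By convexity, the remaining properties that we need pass from the iterates to their averages. It therefore suffices to know the law of one iterate at a time, and at a critical profile that law is the same at every step.

The ingredients have well-known sources. The iteration is of the orthogonal, or vector, approximate message passing type \cite{MaPing,VAMP,Takeuchi}; see \cite{Cheng} for several Haar matrices. Its Gaussian behaviour follows from Bolthausen's conditioning method \cite{Bolthausen}, in the Haar form used in \cite{VAMP,Takeuchi}. Averaging iterates is a classical device in fixed point theory \cite{Baillon}, and our null space bound is a version of Kashin's theorem \cite{Kashin}. Certificates with a margin and comparisons between nested supports also appear in \cite{Chen}. None of these results is assumed: what we need is proved below.

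Section 2 fixes the model and recalls the prediction. Section 3 proves the threshold and compares it with the prediction. Section 4 treats uniform and localized densities, and Section 5 is a summary. Two lemmas on Haar matrices are proved in the appendices.

\section{Problem setting}

Fix $T\ge2$, let $N=TM$, and let
\[
D=[O_1\ O_2\ \ldots\ O_T],
\]
where the $O_t$ are independent Haar orthogonal $M\times M$ matrices. Thus $DD^{\top}=TI$. A vector $x\in\R^N$ has blocks $x_1,\dots,x_T\in\R^M$. The letters $s,t$ index blocks, and $i$ indexes coordinates. The vector $x^0$ is independent of $D$ and has independent entries, those in block $t$ being non-zero with probability $\rho_t$. We call $\vrho=(\rho_1,\dots,\rho_T)$ the \emph{profile} and $T^{-1}\sum_t\rho_t$ its \emph{total density}. Recovery \emph{succeeds} if $x^0$ is the unique solution of
\begin{equation}\label{bp}
\min_x\|x\|_1\quad\text{subject to}\quad Dx=Dx^0,
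\end{equation}
and \emph{fails} if $x^0$ is not a solution.

We write $|u|$ for the Euclidean norm. In both $\R^M$ and $\R^N$ we also use the normalized quantities $\langle u,v\rangle=M^{-1}u\cdot v$ and $\|u\|=M^{-1/2}|u|$. Limits of random quantities are in probability as $M\to\infty$. The notation $u\simeq v$ means $\|u-v\|\to0$, and ``w.h.p.'' means with probability tending to one.

Condition on $x^0$. Changing the signs of columns preserves the law of $D$, so we may assume that $x^0\ge0$ is deterministic, with support $S=\bigcup_tS_t$ and $|S_t|/M\to\rho_t$. Define the convex function
\[
\psi(h)=\frac1M\Big(\sum_{i\in S}h_i+\sum_{i\notin S}|h_i|\Big).
\]
Then $\|x^0+h\|_1\ge\|x^0\|_1+M\psi(h)$, with equality for small $h$. Hence recovery succeeds if $\psi>0$ on $\ker D\setminus\{0\}$, and fails if $\psi(h)<0$ for some $h\in\ker D$.

To state the prediction, let $Z$ be a standard Gaussian variable. For parameters $\sigma_t>0$, whose squares are called $\hat\chi_t$ in \cite{KVC}, put
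\begin{equation}\label{Rd}
\begin{aligned}
R_t&=\rho_t+(1-\rho_t)\Pr(|\sigma_tZ|>1),\\
d_t&=\rho_t(\sigma_t^2+1)+(1-\rho_t)\,\E(|\sigma_tZ|-1)_+^2 .
\end{aligned}
\end{equation}
For $T\ge3$, the critical condition of \cite[Section 3.4]{KVC} is
\begin{equation}\label{replica}
\sum_tR_t=1,\qquad
\sigma_t^2=\frac{d_t}{R_t^2}-\sum_s(B^{-1})_{ts}(1-R_s)^2d_s\quad(1\le t\le T),
\end{equation}
where $B_{ts}=R_t^2\big((1-2R_t)\delta_{ts}+R_s^2\big)$. The matrix $B^{-1}$ is written there in the factorized form $\boldsymbol S(\boldsymbol I+\boldsymbol M)^{-1}\boldsymbol S$. The separate prediction for $T=2$ is recalled in Section~\ref{validity}.

\section{Averaging approach}

\subsection{Scalar formulation}

Let $\clip(u)=\max(-1,\min(u,1))$. For $0\le\rho<1$ and $\sigma>0$, let $P=1$ with probability $\rho$ and $P=\clip(\sigma Z)$ otherwise, the choice being independent of $Z$. Set
\[
b=(1-\rho)\Pr(|\sigma Z|<1)=1-R,\qquad q=\E P^2,\qquad W=b^2\sigma^2,\qquad \nu=q-W.
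\]
Gaussian integration by parts gives $\E ZP=b\sigma$. Therefore $F=P-b\sigma Z$ satisfies
\begin{equation}\label{moments}
\E ZF=0,\qquad \E PF=\E F^2=\nu.
\end{equation}
A subscript $t$ on these quantities refers to the parameters $(\rho_t,\sigma_t)$. We call a profile in $[0,1)^T$ \emph{critical} if there are $\sigma_1,\dots,\sigma_T>0$ such that
\begin{equation}\label{critical}
\sum_tR_t=1,\qquad b_t^2\sigma_t^2=\sum_{s\ne t}\nu_s\quad(1\le t\le T).
\end{equation}
The last $T$ equations say that all $q_t$ have the common value $q=\sum_s\nu_s$. We shall see that \eqref{critical} is \eqref{replica} with the matrix inverse cleared.

To locate the critical profiles, we use $q$ as a parameter in place of $\sigma$. With $m=(1-\rho)\E[Z^2;|\sigma Z|<1]$, differentiation under the expectation gives $\partial_\sigma q=2\sigma m$ and $\partial_\sigma\E ZP=m$. So $q$ increases from $\rho$ to $1$, and $W=(\E ZP)^2$ becomes a function $W(\rho,q)$ with
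\begin{equation}\label{W}
\partial_qW=b,\qquad W(\rho,q)=(1-\rho)^2\,V\Big(\frac{q-\rho}{1-\rho}\Big),\qquad V=W(0,\cdot).
\end{equation}
The slope $b$ decreases strictly from $1-\rho$ to $0$. It follows that $W$ extends continuously to $0\le\rho\le q\le1$, is strictly concave in $q$, is strictly decreasing in $\rho$, and satisfies $0\le W\le q-\rho$. Also $W<q$ whenever $q>0$. Define
\begin{equation}\label{Gamma}
\Gamma(\vrho)=\max_{\max_t\rho_t\le q\le1}\Big\{\sum_tW(\rho_t,q)-(T-1)q\Big\}.
\end{equation}

\begin{lemma}\label{scalar}
The function $\Gamma$ is continuous on $[0,1]^T$ and strictly decreasing in each coordinate. It is positive at $\vrho=0$, negative when $\max_t\rho_t=1$, and zero exactly at the critical profiles. At a critical profile, $\sum_t\rho_t\le q<1$.
\end{lemma}

\begin{proof}
Continuity and monotonicity are inherited from $W$. The expression in braces is concave in $q$, with value $q-\sum_t\nu_t$ and slope $1-\sum_tR_t$. Thus a profile is critical exactly when the maximum is zero and is attained in the interior.

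If $\vrho=0$, the expression starts at $0$ with slope $1$, so $\Gamma(0)>0$. If $\vrho\ne0$, it is negative at the left endpoint, where one $W$ vanishes and the others are less than $q$. This covers the case $\max_t\rho_t=1$. In all other cases the slope at $q=1$ is $1-T<0$. Hence a maximum equal to zero is always interior. Finally, $\nu_t\ge\rho_t$ gives $q=\sum_t\nu_t\ge\sum_t\rho_t$.
\end{proof}

\subsection{Two lemmas for handling random orthogonal matrices}

Fix a critical profile $\vrho^*$, and let $\sigma_t,b_t,R_t,\nu_t,q$ be its parameters. Choose deterministic sets $A_t$ of coordinates in block $t$, and deterministic numbers $a_i$ for $i\in A=\bigcup_tA_t$, such that
\begin{equation}\label{pinned}
\frac{|A_t|}M\to\rho_t^*,\qquad \frac1M\sum_{i\in A_t}a_i^2\to\rho_t^*.
\end{equation}
Start from vectors $g_t^0\sim\mathcal N(0,\sigma_t^2I)$ that are independent of $D$, and iterate
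\begin{equation}\label{iteration}
p_i^k=\begin{cases}a_i,&i\in A,\\ \clip(g_i^k),&i\notin A,\end{cases}
\qquad f_t^k=p_t^k-b_tg_t^k,
\qquad g_t^{k+1}=\frac1{b_t}O_t^{\top}\sum_{s\ne t}O_sf_s^k.
\end{equation}
The vectors $g_t^k,p_t^k,f_t^k$ play the roles of $\sigma_tZ,P_t,F_t$. The last $T$ equations in \eqref{critical} say that the iteration preserves the variances.

\begin{lemma}\label{gauss}
For each fixed $k$ and $t$, there is a vector $z_t^k\sim\mathcal N(0,\sigma_t^2I)$, on an enlarged probability space, such that $g_t^k\simeq z_t^k$.
\end{lemma}

The second lemma allows us to use a certificate that has a small error.

\begin{lemma}\label{kashin}
If $\sum_t\rho_t<1$, there is a constant $c>0$ such that, w.h.p.,
\[
\frac1M\sum_{i\notin S}|h_i|\ge c\|h\|\qquad\text{for all }h\in\ker D.
\]
\end{lemma}

The proofs are in Appendices \ref{appA} and \ref{appB}.

\subsection{Averaged iterates}

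Define a dual vector and a primal vector by
\[
\lambda^k=\sum_tO_tf_t^k,\qquad h_t^k=b_t(g_t^k-p_t^k)=R_tp_t^k-f_t^k.
\]
From \eqref{iteration} and $\sum_tR_t=1$ we get the exact identities
\begin{equation}\label{telescope}
O_t^{\top}\lambda^k-p_t^k=b_t(g_t^{k+1}-g_t^k),\qquad
Dh^k=-\sum_tR_tO_t\big(O_t^{\top}\lambda^k-p_t^k\big).
\end{equation}
Let a bar denote the average over $k=0,\dots,K-1$. The first identity telescopes to $O_t^{\top}\bar\lambda-\bar p_t=b_t(g_t^K-g_t^0)/K$. By Lemma~\ref{gauss}, $\|g_t^K-g_t^0\|\le3\sigma_t$ w.h.p. Hence, for each fixed $K$, w.h.p.
\begin{equation}\label{residual}
\|D^{\top}\bar\lambda-\bar p\|\le\frac CK,\qquad \|D\bar h\|\le\frac CK,\qquad\text{where } C=3\sum_t\sigma_t.
\end{equation}

\subsection{Critical condition for $l_1$-recovery}

\begin{theorem}\label{main}
Let $T\ge2$ and $\vrho\in[0,1]^T$. Recovery succeeds w.h.p.\ if $\Gamma(\vrho)>0$, and fails w.h.p.\ if $\Gamma(\vrho)<0$.

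Consequently, a continuous, coordinatewise non-decreasing family of profiles that runs from $0$ to $\max_t\rho_t=1$ contains exactly one profile satisfying \eqref{critical}. Recovery succeeds w.h.p.\ below this profile and fails w.h.p.\ above it.
\end{theorem}

\begin{proof}
\emph{Success.} Suppose $\Gamma(\vrho)>0$. By Lemma~\ref{scalar}, the segment from $\vrho$ to $(1,\dots,1)$ contains a critical profile $\vrho^*$. It satisfies $\rho_t<\rho_t^*$ for all $t$, and so $\sum_t\rho_t<1$. Take $A_t\supset S_t$ with $|A_t|/M\to\rho_t^*$, and take $\theta>1$ with $\theta^2\rho_t\le\rho_t^*$ for all $t$. Set
\[
a_i=\theta\quad(i\in S_t),\qquad
a_i=\Big(\frac{\rho_t^*-\theta^2\rho_t}{\rho_t^*-\rho_t}\Big)^{1/2}\le1\quad(i\in A_t\setminus S_t).
\]
Then \eqref{pinned} holds. Every $p^k$, and hence $\bar p$, equals $\theta$ on $S$ and has entries in $[-1,1]$ elsewhere. A vector $h\in\ker D$ is orthogonal to $D^{\top}\bar\lambda$. So by \eqref{residual} and Lemma~\ref{kashin}, w.h.p.\ all $h\in\ker D$ satisfy
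\[
\theta\psi(h)\ \ge\ \langle\bar p,h\rangle+\frac{\theta-1}M\sum_{i\notin S}|h_i|
\ \ge\ \Big((\theta-1)c-\frac CK\Big)\|h\|.
\]
The last coefficient is positive for a large fixed $K$.

\emph{Failure.} Suppose $\Gamma(\vrho)<0$. The segment from $0$ to $\vrho$ contains a critical profile $\vrho^*\ne\vrho$. Take $A_t\subset S_t$ with $|A_t|/M\to\rho_t^*$, and set $a_i=1$. Outside $A$ we have $|h_i^k|=p_i^kh_i^k$, so
\[
\psi(h^k)=\langle p^k,h^k\rangle-\frac1M\sum_{i\in S\setminus A}\big(|h_i^k|-h_i^k\big).
\]
Both $p^k$ and $h^k$ are coordinatewise Lipschitz functions of $g^k$, so Lemma~\ref{gauss} and the law of large numbers apply. By \eqref{moments} and \eqref{critical}, the first term tends to $\sum_t(R_tq-\nu_t)=0$. Since $u-\clip(u)$ is odd, the subtracted term tends to
\[
\gamma=\sum_t(\rho_t-\rho_t^*)\,b_t\,\E(|\sigma_tZ|-1)_+>0.
\]
By convexity, $\psi(\bar h)\le-\gamma/2$ w.h.p. The vector $h=\bar h-T^{-1}D^{\top}D\bar h$ lies in $\ker D$, and
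\[
\psi(h)\le\psi(\bar h)+\sqrt T\,\|h-\bar h\|=\psi(\bar h)+\|D\bar h\|\le-\frac\gamma2+\frac CK.
\]
This is negative for a large fixed $K$.

The statement about families now follows from Lemma~\ref{scalar}.
\end{proof}

\subsection{Validity of the replica prediction}\label{validity}

For $T=2$, eliminating the Lagrange multiplier from equations (17) and (20) of \cite{ITW} gives the prediction\footnote{The arXiv text of \cite{KVC} presents its $T=2$ equations as equivalent to these, but prints the terms $\rho_t$ and $\rho_t(\hat\chi_t+1)$ of \eqref{Rd} with an extra factor $2$. We read this as a misprint, since it conflicts with the uniform case of the same paper.}
\begin{equation}\label{replica2}
R_1=R_2=\tfrac12,\qquad \sigma_1^2+\sigma_2^2=2(d_1+d_2).
\end{equation}

\begin{proposition}\label{compare}
For $T\ge3$, conditions \eqref{replica} and \eqref{critical} are equivalent. For $T=2$, conditions \eqref{replica2} and \eqref{critical} are equivalent when $\rho_1=\rho_2$, whereas every solution of \eqref{replica2} with $\rho_1\ne\rho_2$ has $\Gamma(\vrho)<0$.
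\end{proposition}

\begin{proof}
Since $\sigma Z-P=R\sigma Z-F$, equation \eqref{moments} gives
\begin{equation}\label{d}
d_t=\E(\sigma_tZ-P_t)^2=R_t^2\sigma_t^2+\nu_t.
\end{equation}
Let $T\ge3$ and $\sum_tR_t=1$. Then $(1-R_t)^2>\sum_{s\ne t}R_s^2$, so $B$ is strictly diagonally dominant and hence invertible. By \eqref{d}, the remaining equations in \eqref{replica} say that $\sum_sB_{ts}\nu_s/R_s^2=b_t^2d_t$, that is,
\[
(1-2R_t)\nu_t+R_t^2\sum_s\nu_s=(1-R_t)^2\nu_t+R_t^2b_t^2\sigma_t^2.
\]
This reduces to $\sum_{s\ne t}\nu_s=b_t^2\sigma_t^2$.

Let $T=2$. When $R_t=1/2$, we have $\sigma_t^2=4W_t$ and $d_t=q_t$. So \eqref{replica2} reads
\[
R_1=R_2=\tfrac12,\qquad\sum_t\big(W(\rho_t,q_t)-q_t/2\big)=0.
\]
If $\rho_1=\rho_2$, this system and \eqref{critical} each force $\sigma_1=\sigma_2$, and both then say that $R=1/2$ and $W=q/2$.

For a general solution of \eqref{replica2}, equation \eqref{W} shows that $q_t$ is the unique maximizer of $W(\rho_t,q)-q/2$. Hence $\Gamma(\vrho)\le0$, with equality only if $q_1=q_2$. Now $q_t=(1+\E U^2)/2$, where $U$ has density proportional to $e^{-u^2/(2\sigma_t^2)}$ on $[-1,1]$. The derivative of $\E U^2$ with respect to $-1/(2\sigma_t^2)$ is $\operatorname{Var}(U^2)>0$. So $q_1=q_2$ forces $\sigma_1=\sigma_2$, and then $R_1=R_2$ forces $\rho_1=\rho_2$.
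\end{proof}

The discrepancy has a simple meaning. The blocks $O_t^{\top}\lambda$ of a certificate all have the same length, and \eqref{replica2} omits the corresponding constraint $q_1=q_2$. In the form \eqref{critical}, the case $T=2$ needs no special treatment.

\section{Case studies}

\subsection{Uniform and localized densities}

Let $\rho_{\rm U}$ and $\rho_{\rm L}$ be the critical total densities for the uniform profiles $(\rho,\dots,\rho)$ and the localized profiles $(T\rho,0,\dots,0)$. In the uniform case, equality of the $q_t$ makes all $\sigma_t$ equal. Then \eqref{critical} says that $R=1/T$ and $\nu=R(1-R)\sigma^2$. By \eqref{d}, this is
\[
R=1/T,\qquad\sigma^2=Td.
\]
These are the equations of the Gaussian threshold at $M/N=1/T$ \cite{DT,KWT}. The advantage of localized profiles was found numerically in \cite{KVC} for $T\le8$. Formula \eqref{Gamma} gives a general statement.

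\begin{corollary}
For every $T\ge2$, the total density of a non-uniform critical profile is strictly greater than $\rho_{\rm U}$ and at most $\rho_{\rm L}$.
\end{corollary}

\begin{proof}
We first show that $W(\rho,q)$ is strictly convex in $\rho\in[0,q]$ when $q<1$. For $\rho<q$, put $\tau=1/\sigma$ and $r=(1-q)/(1-\rho)=\E(1-\sigma^2Z^2)_+$. By \eqref{W},
\[
\partial_\rho^2W=2V+2rV'+r^2V'',
\]
with $V$ and its derivatives evaluated at $1-r$. If $\varphi$ is the standard Gaussian density, then
\[
V'=\Pr(|Z|<\tau)\ge r,\qquad
V''=-\frac{\tau^3\varphi(\tau)}{\int_{-\tau}^{\tau}u^2\varphi(u)\,du}\ge-\frac32.
\]
Hence $\partial_\rho^2W\ge2V+r^2/2>0$.

At a critical profile $\sum_t\rho_t\le q$, so its $q$ is admissible in \eqref{Gamma} for every profile of the same total density. Apply this to the uniform critical profile. Jensen's inequality gives $\Gamma>0$ at every non-uniform profile of total density $\rho_{\rm U}$, and monotonicity extends this to smaller total densities. Next, take any critical profile and move all its density into one block. By convexity $\sum_tW(\rho_t,q)$ does not decrease, so the resulting localized profile has $\Gamma\ge0$.
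\end{proof}

\subsection{Numerical comparison}

Table~\ref{table} compares approximate solutions of \eqref{critical} for localized profiles with the values reported in \cite{KVC}. The proofs do not use these numbers. The difference for $T=2$ is the one identified in Proposition~\ref{compare}. For $T=3$ the two sets of equations are equivalent, so the difference is purely numerical.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|ccc}
$T$&$1/\sigma_1$&$1/\sigma_t$ $(t\ge2)$&$\rho_{\rm L}$ from \eqref{critical}&theory in \cite{KVC}&experiment in \cite{KVC}\\
\hline
2&1.516&0.712&0.2263&0.2267&0.2264\\
3&1.994&1.024&0.1195&0.1190&0.1196
\end{tabular}
\caption{Critical total density for localized profiles.}\label{table}
\end{table}

\section{Summary}

For every $T\ge2$, the $l_1$-recovery limit of a concatenation of Haar orthogonal matrices is the surface $\Gamma=0$, which is described by \eqref{critical}. This proves the condition of \cite{KVC} for $T\ge3$ and for uniform densities, and corrects it for two unequal densities. Each part of \eqref{critical} has a direct role in the proof. The variance equations keep the iterates bounded, so that their average gives an approximate certificate. The equation $\sum_tR_t=1$ turns the same average into an approximate null vector. Shrinking the critical support then gives success, and enlarging it gives failure.

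\appendix

\section{Proof of Lemma~\ref{gauss}}\label{appA}

Write $v_t^k=O_tf_t^k$ and $u_t^{k+1}=b_t^{-1}\sum_{s\ne t}v_s^k$, so that $g_t^{k+1}=O_t^{\top}u_t^{k+1}$. We reveal these matrix--vector products one at a time.

\emph{One product.} At any stage, $O_t$ is known on a subspace $L_t$ of bounded dimension. Given the past, the restrictions $O_t:L_t^\perp\to(O_tL_t)^\perp$ are independent uniform isometries. Indeed, each input is determined by the past, and conditioning a uniform isometry on the image of one vector leaves a uniform isometry between the orthogonal complements.

Split the next input as $w=w_\parallel+w_\perp\in L_t\oplus L_t^\perp$. The direction of $O_tw_\perp$ is uniform in $(O_tL_t)^\perp$; if $w_\perp=0$, draw such a direction independently. Multiply it by an independent chi variable with $M-\dim L_t$ degrees of freedom, and add an independent standard Gaussian vector of $O_tL_t$. The result is a vector $\xi\sim\mathcal N(0,I)$ independent of the past. Since $\dim L_t$ is bounded,
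\begin{equation}\label{query}
O_tw\simeq O_tw_\parallel+\|w_\perp\|\,\xi
\end{equation}
whenever $\|w\|$ is bounded in probability. We add $\xi$ to the past, which reveals nothing about the matrices beyond $O_tw$. The same statement holds for $O_t^{\top}$, with $L_t$ and $O_tL_t$ exchanged.

\emph{Induction.} We prove the following statements, which are trivial for $k=0$.
\begin{enumerate}
\item[(a)] For each $t$ we have $g_t^j\simeq z_t^j$ for $j\le k$, where the matrix $[z_t^0\ \ldots\ z_t^k]$ is determined by the past and has i.i.d.\ centered Gaussian rows. Their covariance is non-singular, does not depend on $M$, and has diagonal entries $\sigma_t^2$.
\item[(b)] $\langle v_s^j,v_t^l\rangle\to0$ for $s\ne t$ and $j,l<k$.
\end{enumerate}

Assume them for $k$. By (a), \eqref{pinned} and the law of large numbers, the Gram matrix of $g_t^0,\dots,g_t^k,f_t^0,\dots,f_t^k$ has a deterministic limit, with $\|f_t^j\|^2\to\nu_t$. Each $z_t^l$ is a multiple of $z_t^j$ plus a centered vector independent of $z_t^j$. So \eqref{moments} gives
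\begin{equation}\label{orth}
\langle g_t^l,f_t^j\rangle\to0\qquad(j,l\le k).
\end{equation}
The limiting Gram matrix of the $g_t^j$ is non-singular by (a). So is that of the $f_t^j$. Indeed, since $\rho_t^*<1$ and the rows in (a) have a positive density, a null vector $(c_j)$ would satisfy $\sum_jc_j(\clip(y_j)-b_ty_j)=0$ for all $y\in\R^{k+1}$. Taking one $y_j$ non-zero at a time gives $c_j=0$.

Now reveal $v_t^k$ for each $t$ in turn. At this stage $L_t$ is spanned by $g_t^1,\dots,g_t^k$ and $f_t^0,\dots,f_t^{k-1}$. By \eqref{orth} and non-singularity, the coefficients of the projection of $f_t^k$ onto $L_t$ converge to constants, and those of the $g_t^j$ converge to zero. So \eqref{query} gives
\[
v_t^k\simeq\sum_{j<k}\alpha_{tj}v_t^j+\alpha_t\xi_t
\]
with deterministic coefficients. Each $\xi_t$ is independent of all earlier vectors, and hence asymptotically orthogonal to them. This proves (b) for $k+1$.

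It follows that $u_t^1,\dots,u_t^{k+1}$ are asymptotically orthogonal to $v_t^0,\dots,v_t^k$, and that
\[
\lim\langle u_t^{j+1},u_t^{l+1}\rangle=b_t^{-2}\sum_{s\ne t}\lim\langle f_s^j,f_s^l\rangle\qquad(j,l\le k).
\]
This matrix is positive definite, and its diagonal entries are $\sigma_t^2$ by \eqref{critical}. Finally, reveal $g_t^{k+1}$ for each $t$ in turn. The space $O_tL_t$ is now spanned by $u_t^1,\dots,u_t^k$ and $v_t^0,\dots,v_t^k$. The same projection argument gives
\[
g_t^{k+1}\simeq\sum_{j=1}^k\beta_{tj}g_t^j+\beta_t\xi_t'
\]
with deterministic coefficients, and $\beta_t>0$ by positive definiteness. Put $z_t^{k+1}=\sum_{j=1}^k\beta_{tj}z_t^j+\beta_t\xi_t'$. Since $\xi_t'$ is independent of the past, the enlarged matrix has i.i.d.\ centered Gaussian rows with non-singular covariance. The new diagonal entry is $\lim\|g_t^{k+1}\|^2=\lim\|u_t^{k+1}\|^2=\sigma_t^2$. This proves (a) for $k+1$. \qed

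\section{Proof of Lemma~\ref{kashin}}\label{appB}

Choose $\epsilon>0$ with $\sum_t\rho_t<1-2\epsilon$. Call $x\in\R^N$ \emph{sparse} if it has at most $(1-\epsilon)M$ non-zero entries.

If $|x|=1$, some block has $|x_t|\ge T^{-1/2}$. Given the other matrices, $Dx$ is uniform on a sphere of radius $|x_t|$. The part of this sphere inside a ball of radius $r$ has area at most that of the ball's boundary, because surface area is monotone on convex bodies. Hence
\[
\Pr(|Dx|\le r)\le(\sqrt T\,r)^{M-1}.
\]
For $0<\eta<1$, the usual volume bound shows that the sparse unit vectors have an $\eta$-net of size at most $2^N(3/\eta)^{(1-\epsilon)M}$. The probability that $|Dx|\le2\sqrt T\eta$ at some point of the net is therefore at most
\[
2^{TM}(3/\eta)^{(1-\epsilon)M}(2T\eta)^{M-1},
\]
which tends to zero for a small fixed $\eta$. Since $D$ has operator norm $\sqrt T$, w.h.p.\ every sparse $x$ satisfies $|Dx|\ge\sqrt T\eta|x|$.

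Let $h\in\ker D$ and $\ell=\sum_{i\notin S}|h_i|$. Form $x$ by keeping the entries of $h$ on $S$ together with the $\lceil\epsilon M\rceil$ other entries of largest modulus. For large $M$, this vector is sparse. Each discarded entry has modulus at most $\ell/(\epsilon M)$, so $|h-x|\le\ell/\sqrt{\epsilon M}$. Moreover,
\[
\sqrt T\eta|x|\le|Dx|=|D(h-x)|\le\sqrt T|h-x|.
\]
Thus $|h|\le(1+\eta^{-1})\ell/\sqrt{\epsilon M}$, which is the claim with $c=\sqrt\epsilon/(1+\eta^{-1})$. \qed

\end{document}
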